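# The Limits of the Lyapunov-based Approach to Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe reinforcement learning (RL) agent must respect its constraints while it is still improving. For constrained Markov decision processes (CMDPs), the Lyapunov approach of Chow et al. ensures this by requiring consecutive policies to share a Lyapunov function. We ask how many such rounds are needed to get from the safest policy to a near-optimal one, when the Lyapunov functions are chosen as well as possible. If each round optimizes over its induced policy set, the answer at constant accuracy is the effective horizon $H$, up to a logarithm. A two-action corridor requires $\Omega(H/\log H)$ rounds, and an explicit pricing rule needs $O(H)$ rounds on every CMDP. If each round only has to be monotone at every state, then $\widetilde O(\sqrt H)$ rounds suffice, so full optimization is almost quadratically slower. No update rule can go below $\widetilde\Omega(H^{1/4})$. Finally, for any fixed episode length of at least three, monotone methods need $\Theta(\log(1/\varepsilon))$ rounds in the worst case to reach accuracy $\varepsilon$.

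## 1 Introduction

CMDPs [1] model safety as a bound on an expected cumulative cost. In many applications this bound must hold for every policy deployed during training. One also wants each deployed policy to be at least as good as its predecessor.

Chow, Nachum, Duenez-Guzman and Ghavamzadeh [6] obtain both properties from *Lyapunov functions*. A Lyapunov function of the current policy induces one linear constraint per state, and every policy that obeys these constraints is feasible. Optimizing over the induced set solves the CMDP if the baseline is already very close to an optimal policy. For other baselines, their safe policy iteration (SPI) rebuilds the Lyapunov function after each update. Its iterates are feasible and improve at every state, but nothing guarantees that they approach the optimum.

Later work extends the approach to continuous control [7] and derives state-wise constraints from backward value functions [15]. Closest to our setting, Chang [5] solves a restricted MDP in each round and obtains monotone convergence to a local solution. Lagrangian methods have global rates [8, 11, 12], but they do not ask consecutive iterates to share a Lyapunov function. Lower bounds for ordinary policy iteration [2, 9] concern fixed switching rules. These results leave open whether a better Lyapunov function would make SPI fast and optimal. We know of no published lower bound that covers every choice of this function.

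We make four contributions. First, we prove that the number of rounds must grow polynomially with the horizon, and almost linearly if each round is solved exactly. Second, we prove that monotone methods need $\Omega(\log(1/\varepsilon))$ rounds even when episodes last three steps. With episodes of length $\overline{\mathrm T}$, SPI needs $\Omega(\overline{\mathrm T}\log(1/\varepsilon))$ iterations. Third, we construct Lyapunov functions that match the almost linear bound and give SPI a global optimality guarantee. Fourth, we match the logarithmic bound with non-greedy updates, which also reduce the dependence on the horizon to a square root.

## 2 Preliminaries

We use the notation of [6]. A finite CMDP has transient states $\mathcal X'$, a terminal state, transitions $P$, an initial state $x_0$, an objective cost $c\ge0$, a constraint cost $d\ge0$ and a threshold $d_0$. Policies are stationary and may randomize. Their expected total costs are $\mathcal C_\pi(x)$ and $\mathcal D_\pi(x)$.

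> **Problem $\mathcal{OPT}$:** Find $C^*=\min\{\mathcal C_\pi(x_0):\mathcal D_\pi(x_0)\le d_0\}$.

Let $\overline C=\max_{\pi,x}\mathcal C_\pi(x)>0$. A feasible policy is *$\varepsilon$-optimal* if $\mathcal C_\pi(x_0)\le C^*+\varepsilon\overline C$. A policy is *safest* if it minimizes $\mathcal D_\pi(x)$ at every state. This is the baseline suggested in [6] and used in its planning experiments.

Let $\mathrm T^*$ be the hitting time of the terminal state. We assume $\mathbb E[\mathrm T^*]\le H$ for all policies and starting states. This covers both settings mentioned in [6]: the *episodic* case $\mathrm T^*\le\overline{\mathrm T}$, with $H=\overline{\mathrm T}$, and the *discounted* case, where each step ends the episode with probability at least $1/H$.

Functions of the state vanish at the terminal state, and functions of the action are extended linearly to distributions. We write $P_\pi V$ for the expected value of $V$ after one step, and $T_{\pi,f}[V](x)=f(x,\pi)+P_\pi V(x)$. A function $L\ge0$ induces the sets
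$$\mathcal F_L(x)=\{\pi(\cdot|x):T_{\pi,d}[L](x)\le L(x)\}.$$
We write $\pi\in\mathcal F_L$ if $\pi(\cdot|x)\in\mathcal F_L(x)$ at every state. If also $L(x_0)\le d_0$, then $L$ is a *Lyapunov function* of $\pi$, and every policy in $\mathcal F_L$ is feasible.

A *run* with $K$ rounds is a sequence $\pi_0,\dots,\pi_K$ in which $\pi_{k-1}$ and $\pi_k$ have a common Lyapunov function $L_k$. We distinguish three kinds.

- In a *greedy* run, $\pi_k$ solves the safe Bellman equation of [6]: $\mathcal C_{\pi_k}(x)=\min_{\pi\in\mathcal F_{L_k}(x)}T_{\pi,c}[\mathcal C_{\pi_k}](x)$ for all $x$.
- In an *SPI* run, $\pi_k(\cdot|x)$ minimizes $T_{\pi,c}[\mathcal C_{\pi_{k-1}}](x)$ over $\mathcal F_{L_k}(x)$. This is Algorithm 1 of [6] with a free choice of Lyapunov functions.
- In a *monotone* run, $\mathcal C_{\pi_k}\le\mathcal C_{\pi_{k-1}}$ at every state. Greedy runs and SPI runs are monotone.

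Unlike [6], we let $d$ depend on the action. In Section 3 this is only a convenience. Every action-dependent constraint cost there belongs to an action that can terminate, so it can be charged in one extra hazard state visited just before termination.

## 3 Lower Bounds for the Lyapunov Approach

The results of this section hold for all Lyapunov functions, including those chosen with full knowledge of the model and its solution. We begin with greedy runs. Without a constraint, a single greedy round solves any MDP.

**Theorem 1.** *For every positive multiple $H$ of $100$, there is a discounted CMDP with two actions and $H/100$ states in which every greedy run from the safest policy to a $\frac18$-optimal policy has at least $H/(800\log H)$ rounds.*

The proof is in Appendix A.1. The instance is a corridor in which every forward step earns a small reward and uses some of the budget. The induced set always contains the current policy, so it cannot forbid a backward step that is already in use. An exact optimizer keeps such steps wherever it can profit from pacing back and forth. As a result, one round can commit only about $\log H$ cells to moving forward.

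Other update rules can avoid this trap, but a polynomial cost remains.

**Theorem 2.** *For all large $H$, there is a discounted CMDP with two actions in which every run from a safest policy to a $\frac18$-optimal policy has $\Omega(H^{1/4}/\sqrt{\log H})$ rounds.*

Appendix A.2 shows that in this instance all policies in one induced set have nearly the same cost. Both corridors are stochastic relatives of the path-reversal examples for loop-free network updates [13].

We next turn to accuracy. In an episodic MDP, ordinary policy iteration is exact after $\overline{\mathrm T}$ iterations. With a constraint, no bound in terms of $\overline{\mathrm T}$ alone is possible.

**Theorem 3.** *Let $n\ge1$, $\overline{\mathrm T}\ge3$ and $\varepsilon=2^{-9n-3}$. There is an episodic CMDP with two actions and $n(\overline{\mathrm T}-1)+2$ states with the following property. Starting from the cheapest safest policy, reaching an $\varepsilon$-optimal policy takes (i) at least $n$ rounds in every monotone run, and (ii) at least $n(\overline{\mathrm T}-1)$ rounds in every SPI run.*

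The proof is in Appendix A.3. The two guarantees of SPI obstruct each other in this instance. Monotonicity keeps a gate closed until certain states behind it have improved. The Lyapunov condition prevents that improvement until the previous gate has opened.

## 4 Safe Planning with Few Lyapunov Functions

We now give upper bounds for a known model. Throughout this section $\varepsilon\in(0,1)$, and the baseline has slack $\zeta=d_0-\mathcal D_{\pi_0}(x_0)>0$.

The linear program of [6] distributes the slack without looking at the objective. We instead let each state buy budget with cost reductions, at a slowly rising price:
$$L_k=L_{k-1}+\theta_k\,(\mathcal C_{\pi_{k-1}}-\mathcal C_{\pi_k}),\qquad \theta_k=\frac{\zeta}{\overline C}\Big(\big(1+\tfrac{\varepsilon}{H}\big)^k-1\Big).$$
This has the form of Myerson's payment identity [14]. The rule is implicit, since $\pi_k$ depends on $L_k$. However, it conserves $L+\theta_k\mathcal C$ within a round, so it can be resolved by solving one restricted MDP.

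> **Algorithm 1: Safe policy iteration with prices**
>
> **Input:** baseline $\pi_0$, with $L_0=\mathcal D_{\pi_0}$. **For** $k=1,2,\dots$:
>
> **Step 0:** Set $U_k=L_{k-1}+\theta_k\mathcal C_{\pi_{k-1}}$ and $\mathcal G_k(x)=\{\pi(\cdot|x):T_{\pi,d+\theta_kc}[U_k](x)\le U_k(x)\}$.
>
> **Step 1:** Let $V^t$ be the optimal objective value function when each state $x$ is restricted to $(1-t)\pi_{k-1}(\cdot|x)+t\,\mathcal G_k(x)$. Set $L_k=U_k-\theta_kV^t$, using the largest $t\in[0,1]$ for which $L_k(x_0)\le d_0$.
>
> **Step 2:** Let $\pi_k$ solve the safe Bellman equation for $L_k$. **Return** $\pi_k$ if $t<1$ or $\theta_k\ge\zeta/(\varepsilon\overline C)$.

The guarantee depends on the baseline only through its *waste*
$$\omega=\max_{x,a}\big(\mathcal D_{\pi_0}(x)-T_{a,d}[\mathcal D_{\pi_0}](x)\big)\ge0 .$$
The waste can be computed from one policy evaluation, and it is zero exactly for safest policies.

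**Theorem 4.** *Algorithm 1 produces a greedy run with $K\le\lceil\frac{2H}{\varepsilon}\log\frac2\varepsilon\rceil$ rounds. For every policy $\pi$ with $\mathcal D_\pi(x_0)\le d_0-H\omega$,*
$$\mathcal C_{\pi_K}(x_0)\le\mathcal C_\pi(x_0)+3\varepsilon\overline C .$$
*In particular, $\pi_K$ is $3\varepsilon$-optimal if $\pi_0$ is safest.*

The proof is in Appendix B.1. Theorem 1 is therefore tight up to its logarithm. In the episodic case, a greedy round can be carried out by $\overline{\mathrm T}$ SPI iterations with the same Lyapunov function, so SPI inherits the guarantee.

Both the margin $H\omega$ and the use of the objective are necessary, as two short examples show (Appendix B.2).

**Proposition 1.** *Let $H\ge2$ be an integer and $\eta\in(0,1)$. The following hold for greedy runs and for SPI runs.*

*(i) For each $\omega>0$, there are a CMDP and a strictly feasible baseline of waste $\omega$ from which all iterates cost at least $1-\eta$. Yet some policy with $\mathcal D_\pi(x_0)\le d_0-(H-1)\omega+\eta$ costs at most $H\eta$.*

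*(ii) Suppose $L_k$ is a function of $P,d,d_0,x_0$ and the earlier policies only, as in [6]. Then on some CMDP with $C^*\le H\eta$, all iterates from the safest policy cost at least $1-1/H$.*

### 4.1 Faster Runs through Non-greedy Updates

For $\theta\in\mathbb R$, let $F_\theta(x)=\min_\pi(\mathcal D_\pi(x)+\theta\,\mathcal C_\pi(x))$. The minimizers form the classical Lagrangian path [4, 10]. Between the minimizers at $\theta$ and $\theta+h$, we insert a randomized *midpoint* policy whose value function is exactly $(F_{\theta+h}-F_\theta)/h$. Its randomization makes the one-step changes of this value mean zero, and the loss over $H$ steps then grows like $\sqrt H$ rather than $H$.

**Theorem 5.** *From any safest policy with $\zeta>0$, there is a monotone run to an $\varepsilon$-optimal policy with $O\big(\sqrt H\log^{3/2}(2H/\varepsilon)\big)$ rounds. In the episodic case, $O\big(\sqrt{\overline{\mathrm T}}\log(2\overline{\mathrm T}/\varepsilon)\big)$ rounds suffice. The implied constants are absolute.*

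The proof is in Appendix B.3. Its step sizes adapt to a convex function, much as cooling schedules do in [16]. They use $C^*$, so the theorem bounds the number of deployed policies rather than the computation.

Theorem 5 matches Theorem 3(i) for every fixed $\overline{\mathrm T}$. Together with Theorems 1 and 3(ii), it also shows that both greedy updates and SPI updates lose a factor of about $\sqrt H$ in the worst case. The comparison is with updates that have the same feasibility and improvement guarantees.

## 5 Conclusion

We bounded what any choice of Lyapunov functions can achieve from the safest policy. Greedy runs need $\widetilde\Theta(H)$ rounds at constant accuracy, and monotone runs need $\Theta(\log(1/\varepsilon))$ rounds at constant episode length.

Three questions remain open. For monotone runs, the exponent of $H$ lies between $1/4$ and $1/2$. For greedy runs, the dependence on accuracy lies between $\log(1/\varepsilon)$ and $\varepsilon^{-1}\log(1/\varepsilon)$. Finally, Theorems 1 and 2 use discounted instances with cycles, and we do not know their episodic counterparts.

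## References

[1] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[2] K. Ashutosh, S. Consul, B. Dedhia, P. Khirwadkar, S. Shah, and S. Kalyanakrishnan. Lower bounds for policy iteration on multi-action MDPs. arXiv:2009.07842, 2020.

[3] D. Bertsekas. *Dynamic Programming and Optimal Control*. Athena Scientific, 1995.

[4] F. Beutler and K. Ross. Optimal policies for controlled Markov chains with a constraint. *Journal of Mathematical Analysis and Applications*, 112, 1985.

[5] H. S. Chang. Approximate constrained discounted dynamic programming with uniform feasibility and optimality. arXiv:2308.03297, 2023.

[6] Y. Chow, O. Nachum, E. Duenez-Guzman, and M. Ghavamzadeh. A Lyapunov-based approach to safe reinforcement learning. In *NeurIPS*, 2018. arXiv:1805.07708.

[7] Y. Chow, O. Nachum, A. Faust, E. Duenez-Guzman, and M. Ghavamzadeh. Safe policy learning for continuous control. In *Conference on Robot Learning*, 2020.

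[8] D. Ding, C.-Y. Wei, K. Zhang, and A. Ribeiro. Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. arXiv:2306.11700, 2023.

[9] J. Fearnley. Exponential lower bounds for policy iteration. In *ICALP*, 2010.

[10] S. Gass and T. Saaty. The computational algorithm for the parametric objective function. *Naval Research Logistics Quarterly*, 2, 1955.

[11] E. Gladin, M. Lavrik-Karmazin, K. Zainullina, V. Rudenko, A. Gasnikov, and M. Takáč. Algorithm for constrained Markov decision process with linear convergence. In *AISTATS*, 2023.

[12] M. Lu, M. Q. Lin, M. Chen, and S. Vaswani. Augmented Lagrangian method for last-iterate convergence for constrained MDPs. arXiv:2605.11694, 2026.

[13] A. Ludwig, J. Marcinkowski, and S. Schmid. Scheduling loop-free network updates: It's good to relax! In *PODC*, 2015.

[14] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.

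[15] H. Satija, P. Amortila, and J. Pineau. Constrained Markov decision processes via backward value functions. In *ICML*, 2020.

[16] D. Štefankovič, S. Vempala, and E. Vigoda. Adaptive simulated annealing: A near-optimal connection between sampling and counting. *Journal of the ACM*, 56(3), 2009.

## Appendix A. Proofs of the Results in Section 3

### A.1 Proof of Theorem 1

**The instance.** Let $m=H/100$ and $\gamma=1-1/H$. The states are $1,\dots,m$, with $x_0=m$. *Forward* moves from $b$ to $b-1$, and *back* moves from $b$ to $b+1$. Each move is replaced by termination with probability $1/H$, and leaving the corridor also terminates.

Forward has constraint cost $1$ and reward $r=4/H+\mathbf 1\{b=1\}$. Back has neither. Set $d_0=m$ and
$$c(b,a)=5\Pr(\text{terminate}\mid b,a)-r(b,a)\ge0 .$$
Then $\mathcal C_\pi=5-R_\pi$, where $R_\pi$ is the expected total reward, and $\overline C=5$.

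The safest policy always moves back. Always moving forward is feasible and earns at least $\gamma^{m}\ge0.99$.

Consider a greedy run with $K$ rounds. Let $p_b^k$ be the forward probability of $\pi_k$ at $b$, and write $p_b=p^K_b$ and $R_k=R_{\pi_k}$. Let $\sigma$ be the probability that $\pi_K$, started at $m$, takes forward at state $1$. Feasibility gives $R_K(m)\le\sigma+0.04$. If $\sigma<1/4$, the optimality gap exceeds $0.7>\overline C/8$. So assume $\sigma\ge1/4$.

Under $\pi_K$, every state is reached with probability at least $\sigma$, so $\mathcal D_{\pi_K}(b)\le4m$. Hence $R_K(b)\le1+16m/H<3/2$. By monotonicity, $R_k<3/2$ for all $k$.

**Where the forward probability can grow.** Let
$$A_k(b)=r(b,\text{forward})+\gamma R_k(b-1)-\gamma R_k(b+1)\le2,$$
where $R_k(0)=R_k(m+1)=0$. For $b<m$, the evaluation equations at $b$ and $b+1$ read
$$p_b^kA_k(b)=R_k(b)-\gamma R_k(b+1),\qquad(1-p^k_{b+1})A_k(b+1)=\tfrac4H+\gamma R_k(b)-R_k(b+1).$$
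Subtracting, and using $R_k<3/2$, we get
$$(1-p^k_{b+1})A_k(b+1)\ge p^k_bA_k(b)+1/H.\tag{1}$$

Since $\pi_{k-1}\in\mathcal F_{L_k}$ and the round is greedy, $(p_b^k-p_b^{k-1})A_k(b)\ge0$. Let $k(b)$ be the last round $k\in\{1,\dots,K\}$ with $A_k(b)\ge0$. It exists because $p_b>0=p^0_b$, and it satisfies $p_b\le p_b^{k(b)}$. By (1), $k(b)$ is nondecreasing in $b$. Its level sets therefore split the corridor into at most $K$ intervals.

Take one such interval $[i,j]$ with $j\ge i+2$ and common value $k$. Put $w_b=(1-p_b^k)A_k(b)$. By (1), $w_b\ge1/H$ for $i<b\le j$, so $p_b^k<1$ there. Also by (1), $w_{b+1}\ge w_b\,p^k_b/(1-p^k_b)$ for $i<b<j$. Thus
$$\prod_{b=i+1}^{j-1}\frac{p_b}{1-p_b}\le\frac{w_j}{w_{i+1}}\le2H.\tag{2}$$

**Counting steps.** Let $n_b$ and $n'_b$ be the expected numbers of forward and back actions at $b$ under $\pi_K$. We have $\sum_bn_b\le m$ and $n_b\ge\sigma$.

Crossings from $b+1$ to $b$ are never fewer than crossings from $b$ to $b+1$. They exceed them by one if forward is taken at state $1$. So $n_{b+1}\ge n'_b+\sigma$, and for $i<b<j$,
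$$\frac{p_b}{1-p_b}=\frac{n_b}{n'_b}\ge\frac{n_b}{n_{b+1}-\sigma}\ge\frac{n_b}{n_{b+1}}\,e^{\sigma/n_{b+1}} .$$
With (2) and $n_j/n_{i+1}\le4m$, this gives $\sum_{b=i+2}^j\sigma/n_b\le\log(8mH)$. Each term is at most $1$, so
$$\sum_{b=i}^j\frac{\sigma}{n_b}\le2+\log(8mH)\le2\log H .$$
The same bound holds for intervals with at most two states. Summing over the intervals and applying Cauchy–Schwarz,
$$2K\log H\ge\sigma\sum_b\frac1{n_b}\ge\frac{\sigma m^2}{\sum_bn_b}\ge\frac m4 .\qquad\blacksquare$$

### A.2 Proof of Theorem 2

**The instance.** Take a corridor of $m=\lceil H^{3/4}\rceil$ cells with actions *left* and *right*. A separate initial state, which has no costs, leads to a uniformly random cell. Each step terminates with probability $1/H$, and leaving the corridor terminates. Every cell has constraint cost $1$, and $d_0=m$. The only objective cost is $1$, for taking right in cell $m$.

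Always moving left is feasible, so $C^*=0$. Also $\overline C=1$. A safest policy heads for the nearer exit and costs $1/2-o(1)$.

Let $L$ be a Lyapunov function of $\pi$, and let the cell $b^*$ maximize $L$. We show that
$$\mathcal C_\pi(x_0)=1-b^*/m+O\big(H^{-1/4}\sqrt{\log H}\big).\tag{3}$$
Since $b^*$ depends only on $L$, each round then changes the cost by $O(H^{-1/4}\sqrt{\log H})$, which proves the theorem.

**The shape of $L$.** The inequality at $x_0$ gives $\sum_bL(b)\le2m^2$. Call a cell *low* if $L(b)\le H/2$. All but at most $4m^2/H$ cells are low.

Put $L(0)=L(m+1)=0$ and $g_b=L(b+1)-L(b)$, and let $p_b$ be the probability of left. At a low cell, $(L(b)-1)/(1-1/H)\le L(b)-1/2$. The Lyapunov inequality there implies
$$(1-p_b)g_b+\tfrac12\le p_b\,g_{b-1}.\tag{4}$$
In particular, every low cell has a neighbor with strictly smaller $L$.

Let $b<b^*$ be low. If $g_b<0$, the minimum of $L$ on $[b,b^*]$ would be attained at an interior low cell with no smaller neighbor. So $g_b\ge0$, and (4) gives $g_{b-1}\ge1/2$. It follows that the low cells to the left of $b^*$ form a segment $1,\dots,j$, possibly empty, with $j\ge b^*-1-4m^2/H$ and $g_0,\dots,g_{j-1}\ge1/2$.

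**Crossing the segment is unlikely.** Define
$$\Pi_i=\prod_{l=1}^i\Big(1+\frac1{2g_l}\Big),\qquad S(b)=\sum_{i=0}^{b-1}g_i\Pi_i\quad(0\le b\le j).$$
For $1\le b<j$, (4) gives $(1-p_b)g_b\Pi_b\le p_bg_{b-1}\Pi_{b-1}$. So $S(x_t)$ is a nonnegative supermartingale until $j$ is reached.

We have $S(b)\le\frac H2\Pi_{b-1}$ and $S(j)\ge\frac12\Pi_{j-1}$. The probability of reaching $j$ from $b$ is therefore at most
$$\frac{S(b)}{S(j)}\le H\exp\Big(-\sum_{l=b}^{j-1}\frac1{4g_l}\Big)\le H\exp\Big(-\frac{(j-b)^2}{2H}\Big).$$
The last step uses Cauchy–Schwarz and $\sum_{l=b}^{j-1} g_l\le H/2$. The bound is at most $1/H$ once $j-b\ge2\sqrt{H\log H}$.

Let $s=1+4m^2/H+2\sqrt{H\log H}$. From cells $b\le b^*-s$, the agent leaves on the right with probability at most $1/H$. By symmetry, from cells $b\ge b^*+s$ it leaves on the left with probability at most $1/H$. Starting from $x_0$, it uses neither exit with probability at most $\mathbb E[\mathrm T^*]/H\le(m+1)/H$, by feasibility. Hence $\mathcal C_\pi(x_0)=1-b^*/m+O(s/m+m/H)$, which is (3). $\blacksquare$

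### A.3 Proof of Theorem 3

**The instance.** Let $\ell=\overline{\mathrm T}-2$, $\lambda_i=256^{1-i}$ and $q_{ji}=2^{i-j-5}$. Put $\beta_j=\sum_{i=1}^jq_{ji}<1/16$. Unspecified costs are zero, and unassigned probability goes to the terminal state.

- The initial state moves to $g_{j,1}$ with probability $2^{-j}$, for $j=1,\dots,n$.
- *Gate* $j$ consists of the states $g_{j,1},\dots,g_{j,\ell}$. In each of them, *skip* moves to $y_{j+1}$. For $t<\ell$, *pass* moves from $g_{j,t}$ to $g_{j,t+1}$ at objective cost $\varepsilon/\ell$. From $g_{j,\ell}$, pass moves to $y_i$ with probability $q_{ji}$, for $i\le j$.
- The *leaves* are $y_1,\dots,y_{n+1}$. At $y_i$, *safe* has objective cost $\lambda_i$ and *risky* has constraint cost $1$. Both terminate.

Set $d_0=\sum_{j=1}^n2^{-j}\beta_j$. We have $\overline C=1$. The cheapest safest policy $\pi_0$ plays skip and safe. Playing pass and risky everywhere is feasible, so $C^*\le\varepsilon$.

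For a policy, let $z_i$ be the probability of risky at $y_i$. Let $w_j$ be the product of the pass probabilities in gate $j$.

**An $\varepsilon$-optimal policy has $w_n\ge1/2$.** The function $\mathcal D_\pi+256^n\mathcal C_\pi$ is at least $1$ at every leaf. It is therefore at least $\beta_j+(1-w_j)(1-\beta_j)$ at $g_{j,1}$. If $\pi$ is feasible and $w_n<1/2$, averaging over the gates gives $256^n\mathcal C_\pi(x_0)>2^{-n-2}$. That is, $\mathcal C_\pi(x_0)>2\varepsilon$.

**Readiness requires the previous gate.** Call a policy *$j$-ready* if
$$\sum_{i\le j}q_{ji}\lambda_i(1-z_i)\le2\lambda_{j+1}.$$
This implies $1-z_i\le\frac14\,128^{i-j}$ for all $i\le j$. The baseline is not $j$-ready for any $j$. We claim that in every run,
$$\pi_k\text{ is }j\text{-ready and }2\le j\le n\quad\Longrightarrow\quad w_{j-1}(\pi_{k-1})\ge1/2.\tag{5}$$

Let $z_i$ refer to $\pi_k$ and $w_l$ to $\pi_{k-1}$. The Lyapunov inequalities for $\pi_k$ give $L_k(y_i)\ge z_i$. Those for $\pi_{k-1}$ then give
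$$L_k(g_{l,1})\ge(1-w_l)z_{l+1}+w_l\sum_{i\le l}q_{li}z_i .$$
For $l\le j-2$, the right side is at least $\beta_l-4^{l-j}/64$. If $w_{j-1}<1/2$, it is at least $3/8$ for $l=j-1$. In that case
$$L_k(x_0)-d_0\ge\frac38\,2^{1-j}-\frac1{16}\sum_{l\ge j-1}2^{-l}-\frac1{64}\sum_{l\le j-2}2^{-l}4^{l-j}\ge2^{-j}\Big(\frac34-\frac14-\frac1{128}\Big)>0 .$$
This contradiction proves (5).

**Monotone runs.** Here $\mathcal C_{\pi_k}(g_{j,1})\le\mathcal C_{\pi_0}(g_{j,1})=\lambda_{j+1}$. So $w_j(\pi_k)\ge1/2$ implies that $\pi_k$ is $j$-ready. By (5) and induction on $j$, it implies $k\ge j$. This proves (i).

**SPI runs.** Let $t_j\ge1$ be the first index at which the policy is $j$-ready. A state that currently only skips can start to pass only if pass has a one-step lookahead cost no larger than skip.

At $g_{j,\ell}$, this requires the current policy to be $j$-ready. At $g_{j,t}$ with $t<\ell$, it requires $g_{j,t+1}$ to pass already with positive probability, since otherwise pass is worse by $\varepsilon/\ell$. Thus $w_j(\pi_k)>0$ implies $k\ge t_j+\ell$.

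By (5), $t_j\ge t_{j-1}+\ell+1$. Hence $w_n(\pi_k)>0$ implies $k\ge n(\ell+1)$, which proves (ii). $\blacksquare$

## Appendix B. Proofs of the Results in Section 4

We use three standard facts about finite transient MDPs [1, 3].

- **(F1)** If each state is restricted to a nonempty polytope of action distributions, then for any real cost some allowed policy is optimal at all states. Such policies are characterized by the restricted Bellman equation.
- **(F2)** For any function $V$, the expected total $f$-cost of $\pi$ from $x$ equals $V(x)+\mathbb E_{\pi,x}\sum_{t<\mathrm T^*}(T_{\pi,f}[V]-V)(x_t)$.
- **(F3)** If $\mathcal{OPT}$ is feasible, some $\lambda^*\ge0$ satisfies $\mathcal C_\pi(x_0)+\lambda^*(\mathcal D_\pi(x_0)-d_0)\ge C^*$ for all $\pi$.

### B.1 Proof of Theorem 4

Define
$$u_k(x,a)=T_{a,d+\theta_kc}[U_k](x)-U_k(x),\qquad A^V(x,a)=V(x)-T_{a,c}[V](x).$$
Write $A_k$ for $A^V$ with $V=\mathcal C_{\pi_k}$, and note that $A_k\le\overline C$.

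**The run is greedy.** Assume inductively that $L_{k-1}$ is a Lyapunov function of $\pi_{k-1}$. Then $u_k(x,\pi_{k-1})\le0$. So the restricted sets of Step 1 contain $\pi_{k-1}(\cdot|x)$ and lie in $\mathcal G_k(x)$.

It follows that $V^t\le\mathcal C_{\pi_{k-1}}$, with equality at $t=0$. Also, $V^t$ is continuous in $t$, as the minimum of a continuous function over a fixed compact set. Hence Step 1 is well defined, $L_k\ge L_{k-1}\ge0$, and $L_k(x_0)=d_0$ if $t<1$.

For any action distribution $\sigma$,
$$T_{\sigma,d}[L_k](x)-L_k(x)=u_k(x,\sigma)+\theta_kA^{V^t}(x,\sigma).\tag{6}$$
On the restricted set both terms on the right are nonpositive, the second by (F1). So this set lies in $\mathcal F_{L_k}(x)$. Therefore $L_k$ is a Lyapunov function of both $\pi_{k-1}$ and $\pi_k$, and $\mathcal C_{\pi_k}\le V^t$.

If $t=1$, then $\mathcal C_{\pi_k}=V^1$. Indeed, suppose $\sigma\in\mathcal F_{L_k}(x)$ has $A^{V^1}(x,\sigma)>0$. Then $u_k(x,\sigma)<0$ by (6), so $\sigma\in\mathcal G_k(x)$. This contradicts the Bellman equation for $V^1$.

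**An invariant.** Let $h_k=\theta_k-\theta_{k-1}$, which increases with $k$. We claim that
$$u_k(x,a)\ge-\omega-h_k\overline C\quad\text{for all }x,a.\tag{7}$$
For $k=1$, this follows from $u_1\ge-\omega-\theta_1A_0$.

If round $k$ is not the last, then $U_{k+1}=U_k+h_{k+1}\mathcal C_{\pi_k}$, so $u_{k+1}=u_k-h_{k+1}A_k$. If $u_k(x,a)\le0$, then $a\in\mathcal G_k(x)$, so $A_k(x,a)\le0$ and $u_{k+1}(x,a)\ge u_k(x,a)$. Otherwise $u_{k+1}(x,a)\ge-h_{k+1}\overline C$. This proves (7).

**The last round.** The choice of prices gives $Hh_K\overline C\le\varepsilon(\theta_K\overline C+\zeta)$. Let $\mathcal D_\pi(x_0)\le d_0-H\omega$. By (F2) and (7), at $x_0$ we have
$$L_K+\theta_K\mathcal C_{\pi_K}\le U_K\le\mathcal D_\pi+\theta_K\mathcal C_\pi+H\omega+Hh_K\overline C .$$
Therefore
$$\mathcal C_{\pi_K}(x_0)-\mathcal C_\pi(x_0)\le\varepsilon\overline C+\frac{d_0-L_K(x_0)+\varepsilon\zeta}{\theta_K}.$$

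Suppose $t<1$, so that $L_K(x_0)=d_0$. Then $\zeta=L_K(x_0)-L_0(x_0)$ is a sum of cost reductions totaling at most $\overline C$, each multiplied by a price at most $\theta_K$. So $\zeta\le\theta_K\overline C$, and the fraction is at most $\varepsilon\overline C$.

Otherwise $\theta_K\ge\zeta/(\varepsilon\overline C)$ and $d_0-L_K(x_0)\le\zeta$, so the fraction is at most $2\varepsilon\overline C$.

Finally, the algorithm stops no later than the first $k$ with $(1+\varepsilon/H)^k\ge1+1/\varepsilon$. This gives the bound on $K$. $\blacksquare$

### B.2 Proof of Proposition 1

In both examples the agent visits the states $1,\dots,H$ in order, whatever it does. Comparisons between actions therefore depend only on their immediate costs.

(i) In each state $i<H$, the baseline action has $(c,d)=(0,\omega)$ and the other action has $(\eta,0)$. In state $H$, the baseline action has $(1,0)$ and the other has $(0,\eta)$. Let $d_0=(H-1)\omega+\eta^2$.

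For $i<H$, the baseline action remains allowed and is strictly cheaper, so it is never abandoned. Feasibility then limits the second action in state $H$ to probability $\eta$, so the cost is at least $1-\eta$. Taking the second action everywhere has constraint value $\eta$ and cost $(H-1)\eta$.

(ii) State $i$ has a safe action with $(c,d)=(c_i,0)$ and a risky action with $(0,1)$. Let $d_0=1$. Let $c_j=1$ for one index $j$, and $c_i=\eta$ otherwise. Then $C^*\le H\eta$.

Every update selects the largest allowed risky probability in each state. So the run does not depend on $j$, and these probabilities never decrease. Their limits sum to at most $1$. Choose $j$ with limit at most $1/H$. $\blacksquare$

### B.3 Proof of Theorem 5

Choose an integer $\tau\ge1$ with $\mathbb E[(\mathrm T^*-\tau)_+]\le\varepsilon$ for all policies. In the episodic case take $\tau=\overline{\mathrm T}$. In general $\tau=\lceil2H\rceil\lceil\log_2(H/\varepsilon)\rceil$ works, because each block of $\lceil2H\rceil$ steps terminates with probability at least $1/2$. Put $\delta=1/(30\sqrt\tau)$. We construct a run with $O(\delta^{-1}\log(2H/\varepsilon))$ rounds.

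A *hybrid* of two policies uses, at each state, the action distribution of one of them. If all hybrids are feasible, then by (F1) the maximum of $\mathcal D_\sigma$ over hybrids $\sigma$ is a common Lyapunov function of the two policies.

The function $F_\theta(x)$ is concave and piecewise linear in $\theta$, with slopes in $[0,\overline C]$. Define
$$g_\theta(x,a)=T_{a,d+\theta c}[F_\theta](x)-F_\theta(x)\ge0,$$
$$G_\theta(\sigma)=(\mathcal D_\sigma+\theta\,\mathcal C_\sigma-F_\theta)(x_0)=\mathbb E_\sigma\sum_{t<\mathrm T^*}g_\theta(x_t,\sigma).$$
Let $\pi^0=\pi_0$. For $\theta>0$, let $\pi^\theta$ attain $F_{\theta'}$ at all states, for $\theta'=\theta$ and for all slightly larger $\theta'$.

**The midpoint.** Fix $\theta\ge0$ and $h>0$, and put $\alpha=\pi^\theta$ and $\beta=\pi^{\theta+h}$. At each state, let $u=g_{\theta+h}(x,\alpha)$ and $v=g_\theta(x,\beta)$. The midpoint $\mu$ follows $\beta$ with probability $u/(u+v)$ and $\alpha$ otherwise, where $0/0=0$. Then
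$$g_\theta(x,\mu)=g_{\theta+h}(x,\mu)=\frac{uv}{u+v}=:w(x).$$

Let $V=(F_{\theta+h}-F_\theta)/h$. For every action,
$$T_{a,c}[V]-V=(g_{\theta+h}-g_\theta)/h.\tag{8}$$
By (F2), $\mathcal C_\alpha\ge\mathcal C_\mu=V\ge\mathcal C_\beta$ at all states. Moreover, every hybrid $\sigma$ of $\alpha$ and $\mu$ has $\mathcal C_\sigma\ge V$. Applying (8) to $\beta$ gives $w\le v\le h\overline C$.

**Lemma 1.** *Let $s=h/\delta$, $V^-=(F_\theta-F_{\theta-s})/s$ and $V^+=(F_{\theta+h+s}-F_{\theta+h})/s$. Put*
$$B=\tfrac s2(V^--V^+)(x_0)+\varepsilon h\overline C .$$
*Then $G_\theta(\sigma)\le B$ for every hybrid of $\alpha$ and $\mu$, and $G_{\theta+h}(\sigma)\le B$ for every hybrid of $\mu$ and $\beta$.*

*Proof.* Let $X=h(V^--V)$ and $Y=h(V-V^+)$. Both are nonnegative by concavity. Use (8) and its analogues for $V^\pm$, and drop the nonnegative terms $g_{\theta-s}$ and $g_{\theta+h+s}$. For every action we obtain
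$$P_aX-X\le(1+\delta)g_\theta-g_{\theta+h},\qquad P_aY-Y\le(1+\delta)g_{\theta+h}-g_\theta .$$
These inequalities are unchanged when $(X,\alpha,g_\theta)$ is exchanged with $(Y,\beta,g_{\theta+h})$. So it suffices to prove the first claim.

The same inequalities imply $u\le X$ and $v\le Y$. With $W=(1+\delta)X+Y$, they give
$$P_\alpha X\le X-u,\quad P_\alpha W\le W,\qquad P_\beta X\le X+(1+\delta)v,\quad P_\beta W\le W+3\delta v .$$
Let $\Phi=\sqrt{XW}$. By Cauchy–Schwarz, $P\Phi\le\sqrt{PX\cdot PW}$ under any action distribution. In particular $P_\alpha\Phi\le\Phi$. We claim that
$$P_\mu\Phi\le(1+324\delta^2)\Phi-4\delta w.\tag{9}$$

If $u=0$, then $\mu=\alpha$ at this state and $w=0$, so (9) holds. Otherwise $X>0$. Let $\hat u,\hat v,\hat w$ denote $u,v,w$ divided by $X$. Then $\hat w\le\hat u\le1$, $\hat w\le\hat v$ and $v/W\le\min(\hat v,1)$. For $y\ge-1$ we have $\sqrt{1+y}\le1+y/2-\min(y^2,1)/16$. Hence
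$$\frac{P_\alpha\Phi}{\Phi}\le\sqrt{1-\hat u}\le1-\frac{\hat u}2-\frac{\hat w^2}{16},$$
$$\frac{P_\beta\Phi}{\Phi}\le\sqrt{\big(1+(1+\delta)\hat v\big)\big(1+3\delta\min(\hat v,1)\big)}\le\sqrt{1+\hat v+10\delta\hat v}\le1+\frac{\hat v}2-\frac{\hat w^2}{16}+5\delta\hat v .$$
Average these with the weights $\hat v/(\hat u+\hat v)$ and $\hat u/(\hat u+\hat v)$. The terms $-\hat u/2$ and $\hat v/2$ cancel, leaving
$$\frac{P_\mu\Phi}{\Phi}\le1-\frac{\hat w^2}{16}+5\delta\hat w\le1+324\delta^2-4\delta\hat w .$$
Since $\Phi\ge X$, this proves (9).

Let $\sigma$ be a hybrid of $\alpha$ and $\mu$, and let $q=1+324\delta^2$. We have shown that $4\delta\,g_\theta(x,\sigma)\le q\Phi(x)-P_\sigma\Phi(x)$ at every state. Multiply this inequality at time $t$ by $q^{\tau-t-1}\ge1$, take expectations, and sum over $t<\tau$. The first $\tau$ steps then contribute to $G_\theta(\sigma)$ at most
$$\frac{q^\tau\Phi(x_0)}{4\delta}\le\frac{e^{0.36}(1+\delta)\,h\,(V^--V^+)(x_0)}{4\delta}\le\frac s2(V^--V^+)(x_0).$$
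The later steps contribute at most $h\overline C\,\mathbb E[(\mathrm T^*-\tau)_+]\le\varepsilon h\overline C$. $\square$

**A feasibility test.** Define $\Psi(\theta)=d_0+\theta C^*-F_\theta(x_0)$. This function is convex, it is nonnegative for $\theta\ge0$, and $\Psi(0)=\zeta$. For every policy $\sigma$,
$$G_\theta(\sigma)-\Psi(\theta)=(\mathcal D_\sigma(x_0)-d_0)+\theta\,(\mathcal C_\sigma(x_0)-C^*).\tag{10}$$

Let $\theta^*=1/\lambda^*\in(0,\infty]$. By (F3), $\Psi(\theta^*)=0$ if $\theta^*$ is finite, and all slopes of $\Psi$ are nonpositive otherwise. In both cases $\Psi$ is nonincreasing up to $\theta^*$. Also by (F3), for $\theta\ge0$ the right side of (10) is at least $(1-\theta\lambda^*)(\mathcal D_\sigma(x_0)-d_0)$. Therefore
$$0\le\theta<\theta^*\ \text{ and }\ G_\theta(\sigma)\le\Psi(\theta)\quad\Longrightarrow\quad\sigma\text{ is feasible}.\tag{11}$$

**One step.** Start at $\theta=0$. Suppose the run has reached $\pi^\theta$ with $\theta<\theta^*$. Stop if $\pi^\theta$ is $\varepsilon$-optimal or if $\Psi(\theta)\le\varepsilon^2\zeta/(2H)$.

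Otherwise $\Psi$ has the subgradient $C^*-\mathcal C_{\pi^\theta}(x_0)<-\varepsilon\overline C$ at $\theta$. So there is a unique $s>0$ with $\Psi(\theta-s)=\frac32\Psi(\theta)$. The chord of $\Psi$ over $[\theta-s,\theta]$ has slope $-r$, where
$$r=\frac{\Psi(\theta)}{2s}\in[\varepsilon\overline C,\overline C].$$
By convexity, $\Psi(\theta+y)\ge\Psi(\theta)-ry$ for $y\ge0$. In particular $\theta^*\ge\theta+2s$.

Take $h=\delta s$. Then $V^-(x_0)=C^*+r$ and $V^+(x_0)\ge C^*$. Hence
$$B\le\frac{sr}2+hr\le sr=\frac{\Psi(\theta)}2\le\Psi(\theta+h)\le\Psi(\theta).$$
By Lemma 1 and (11), $\alpha\to\mu\to\beta$ are two valid monotone rounds. Replace $\theta$ by $\theta+h$ and repeat.

**The number of steps.** Neither $\Psi$ nor $r$ increases from one step to the next. For $r$, this holds because both ends of its chord move to the right.

Consider $\lceil4/\delta\rceil$ consecutive steps from $\theta$ to $\theta'$, after which the procedure has not stopped. Let $s',r'$ be the quantities at $\theta'$, and suppose $\Psi(\theta')>\Psi(\theta)/2$. Then each of these steps has length at least $\delta s/2$, so $\theta'-\theta\ge2s$. There are two cases.

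- If $s'\ge\theta'-\theta$, then $r'=\Psi(\theta')/(2s')\le r/2$.
- If $s'<\theta'-\theta$, then convexity gives $r'\le(\Psi(\theta)-\Psi(\theta'))/(\theta'-\theta)\le r/2$.

So every such block halves $\Psi$ or $r$. The procedure therefore stops after $O(\delta^{-1}\log(2H/\varepsilon))$ steps.

**The last round.** Suppose it stops at a policy $\pi^\theta$ that is not $\varepsilon$-optimal. Then $\theta\overline C\ge\zeta-\Psi(\theta)\ge\zeta/2$, so $\theta>0$ and $\Psi(\theta)\le\varepsilon^2\theta\overline C/H$.

As a function of $h$, the midpoint value $V(x_0)$ is continuous. It equals $\mathcal C_{\pi^\theta}(x_0)$ for small $h$, and it is at most $C^*+\Psi(\theta)/h$. So there is an $h\le\varepsilon\theta/H$ with $V(x_0)=C^*+\varepsilon\overline C$.

For this $h$, every hybrid $\sigma$ of $\alpha$ and $\mu$ satisfies $G_\theta(\sigma)\le Hh\overline C\le\varepsilon\theta\overline C$ and $\mathcal C_\sigma(x_0)\ge C^*+\varepsilon\overline C$. By (10), $\sigma$ is feasible. Thus $\alpha\to\mu$ is one more monotone round, and $\mu$ is $\varepsilon$-optimal. $\blacksquare$
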